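# On the Selection of Equilibria by Linear Memory in Projected Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Nagurney proposed to choose among the solutions of a variational inequality by their stability under the associated projected dynamical system. The outcome of this test can change, while the solutions do not, if the system is given a memory, that is, finitely many unconstrained variables with stable, linear, time-invariant dynamics. We determine which solutions can be made locally stable together, among finitely many regular solutions on a polyhedron whose minimal face flows have nonsingular Jacobians. The condition is that a common matrix perturbation can deform these Jacobians into positive-definite matrices without making any of them singular. For one solution, it reduces to the classical requirement of index $+1$. For affine fields, this requirement suffices on faces of dimension at most two, but not on faces of dimension at most three. For polynomial fields, deciding the condition is PSPACE-complete. It follows that simultaneous stabilization of multivariable linear plants by a controller of unrestricted order is PSPACE-hard.

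**Key Words.** Projected dynamical systems, variational inequalities, minimal face flows, equilibrium selection, simultaneous stabilization.

## 1. Introduction

A variational inequality that models a market or a network often has several solutions, and it does not say which of them will be observed. Dupuis and Nagurney (Ref. 1) attached to it an adjustment process, the projected dynamical system (PDS), that rests exactly at the solutions. Zhang and Nagurney (Ref. 2) proposed to keep the stable solutions and discard the others. At a regular solution, they reduced this test to the study of a smooth system, the minimal face flow (MFF).

The variational inequality, however, does not determine the adjustment process. Agents may also respond to the gap between the present state and a fading record of the past. Such a response vanishes at rest, so the static model cannot detect it. Mechanisms of this kind are called washout filters in control (Ref. 3) and anticipatory or higher-order dynamics in games (Ref. 4). When the mechanism is linear, we call it a memory. We ask: *which sets of solutions of one variational inequality can be stable under one and the same memory?*

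For a single solution, the answer is classical. The parity interlacing theorem of Youla, Bongiorno, and Lu (Ref. 5), applied to the linearized MFF, shows that index $+1$ is necessary and sufficient; see Ref. 6 for the role of the index in game dynamics. With several solutions, one memory must serve the MFFs of different faces. For finitely many regular solutions with nonsingular MFF Jacobians, we prove the following.

(a) A set of solutions can be made stable together if and only if two explicit matrices lie in the same connected component of a region defined by determinant inequalities. The other solutions can be made unstable at the same time, unless they are vertices or share a linearized MFF with a member of the set.

(b) Index $+1$ suffices for affine fields on faces of dimension at most two, and for quadratic programs whose Hessian has at most two negative eigenvalues. A quadratic program in six variables shows that neither "two" can be replaced by "three."

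(c) For polynomial fields, deciding the condition in (a) is PSPACE-complete, even if all the given solutions have index $+1$ and two-dimensional minimal faces.

The closest work in games is that of Toonsi and Shamma (Refs. 7 and 8). They stabilize one mixed equilibrium by uncoupled higher-order dynamics, show that unstable auxiliary dynamics may be needed, and construct two games that no single such rule can learn. Our memories must be stable, but may couple all coordinates.

In control theory, our question is one of simultaneous stabilization. Blondel, Gevers, Mortini, and Rupp (Ref. 9) showed that, for three or more general plants, conditions on the positive real axis do not suffice. Result (a) shows that they do suffice for any number of plants that arise from MFFs. Necessary conditions and a separate sufficient condition for the related problem with integral action appear in Ref. 10, and benefits and limitations of controller memory are studied in Ref. 11. NP-hardness is known for static feedback (Ref. 12). Result (c) yields PSPACE-hardness for dynamic feedback of unrestricted order, which appears to be new. Two of our methods have older sources: the successive separation of time scales goes back to Fisher and Fuller (Ref. 13), and the encoding of computation in motion planning to Reif (Ref. 14).

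Section 2 gives the definitions and two examples. Section 3 proves (a), and Section 4 proves (b) and (c). Section 5 discusses limitations and open questions.

## 2. Background and Preliminaries

Throughout, $K\subset R^n$ is a convex polyhedron with nonempty interior, and $F$ is continuously differentiable near $K$. A point $x^*\in K$ solves $VI(F,K)$ if

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in K.$$

These points are the stationary points of the PDS

$$\dot x=\pi_K(x,-F(x)),$$

where $\pi_K(x,\cdot)$ is the projection onto the tangent cone of $K$ at $x$ (Ref. 1). Stability is always local and in the sense of Lyapunov. A real matrix is called positive or negative definite if its symmetric part is.

Following Ref. 2, a solution $x^*$ is regular if $-F(x^*)$ lies in the relative interior of the normal cone of $K$ at $x^*$. Let $x^1,\dots,x^N$ be regular solutions. Let $S_j$ be the subspace parallel to the minimal face containing $x^j$, and let the columns of $P_j$ be an orthonormal basis of $S_j$. In this basis, the MFF is $\dot u=-P_j^TF(x^j+P_ju)$. Its linearization is $\dot u=-A_ju$, where

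$$A_j=P_j^T\nabla F(x^j)P_j.$$

By Theorems 3.2–3.4 of Ref. 2, the PDS coincides with the MFF on the minimal face near $x^j$, and $x^j$ is asymptotically stable if $S_j=\{0\}$ or if the MFF is asymptotically stable at $0$. Lyapunov's first method then gives the next lemma.

**Lemma 2.1.** If all zeros of $\det(sI+A_j)$ have negative real parts, then $x^j$ is asymptotically stable. If some zero has a positive real part, then $x^j$ is unstable.

**Definition 2.1.** The regular solution $x^j$ is nondegenerate if $\det A_j\ne0$. Its index is the sign of $\det A_j$. At a vertex, the empty determinant equals $1$.

From now on, $x^1,\dots,x^N$ are nondegenerate.

**Definition 2.2.** A memory is a triple of real matrices $B$, $C$, $D$, of sizes $n\times\ell$, $\ell\times n$, $\ell\times\ell$, such that all eigenvalues of $D$ have positive real parts. It defines the following PDS on $K\times R^\ell$:

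$$\dot x=\pi_K\big(x,-F(x)-B(Cx-y)\big),\qquad\dot y=D(Cx-y).\tag{1}$$

The stationary points of (1) are the points $(x^*,Cx^*)$, where $x^*$ solves $VI(F,K)$, and regularity is preserved. The memory makes $x^*$ stable, asymptotically stable, or unstable if $(x^*,Cx^*)$ has that property for (1).

For a real or complex $n\times n$ matrix $X$, put

$$d_j(X)=\det(A_j+P_j^TXP_j).\tag{2}$$

This polynomial does not depend on the choice of orthonormal basis. Let $\mathcal R$ be the set of real rational $n\times n$ matrix functions that are bounded on $\operatorname{Re}s\ge0$. For $G\in\mathcal R$, put

$$\chi_j^G(s)=d_j(sI+G(s)).$$

We say that $G$ *stabilizes* $x^j$ if $\chi_j^G$ has no zero in $\operatorname{Re}s\ge0$, and that it *destabilizes* $x^j$ if $\chi_j^G$ has a zero in $\operatorname{Re}s>0$. The transfer matrix of a memory is $H(s)=sB(sI+D)^{-1}C$.

**Lemma 2.2.**

(i) The transfer matrices of memories are exactly the $H\in\mathcal R$ with $H(0)=0$.

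(ii) If $H$ stabilizes $x^j$, the memory makes $x^j$ asymptotically stable. If $H$ destabilizes $x^j$, the memory makes it unstable.

(iii) If the memory makes $x^j$ stable, then $\chi_j^H(s)>0$ for all real $s\ge0$.

**Proof.** Transfer matrices clearly have the properties in (i). Conversely, if $H$ has them, then $H(s)/s$ is strictly proper with poles in $\operatorname{Re}s<0$, and a minimal realization of it is a memory.

For (1), the role of $A_j$ is taken by

$$\tilde A_j=\begin{pmatrix}A_j+P_j^TBCP_j&-P_j^TB\\-DCP_j&D\end{pmatrix}.$$

Taking a Schur complement gives $\det(sI+\tilde A_j)=\det(sI+D)\,\chi_j^H(s)$, so (ii) follows from Lemma 2.1. In (iii), $\chi_j^H$ has no positive zero by (ii), equals $\det A_j\neq0$ at $s=0$, and is positive for large $s$. □

In the examples, we identify $R^2$ with $\mathbb C$. Every real $2\times2$ matrix $M$ acts as $\zeta\mapsto z\zeta+w\bar\zeta$ for unique numbers $z=z(M)$ and $w=w(M)$, and

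$$\det M=|z|^2-|w|^2.\tag{3}$$

**Example 2.1.** Let $K=[-1,1]^2$ and $F(x)=-x$. The origin is an unstable solution of index $+1$. Take $\ell=2$, $B=8i$, $C=1$, and $D=3-4i$. Near the origin, (1) is complex linear, with characteristic polynomial

$$(s-1)(s+3-4i)+8is=(s+1+2i)^2.$$

Hence this memory makes the origin asymptotically stable.

**Example 2.2.** Let $N\ge4$ be even, let $r=\sin(\pi/N)$, and let $K$ be a polygon containing the closed unit disk in its interior. Put

$$F(\zeta)=g(\zeta)+r\,\overline{\zeta^{N/2+1}g(\zeta)},\qquad g(\zeta)=(\zeta^N-1)/N.$$

The points $\zeta_j=e^{2\pi ij/N}$ are interior solutions, with $z(A_j)=\bar\zeta_j$ and $w(A_j)=(-1)^jr$. They all have index $+1$. Writing $z,w$ for $z(X),w(X)$, we have

$$d_j(X)>0\iff|z+\bar\zeta_j|>|w+(-1)^jr|.\tag{4}$$

The points $-\bar\zeta_j$ are the vertices of a regular polygon with side $2r$. If $z$ lies on a side, the left members of the two corresponding inequalities (4) add up to $2r$, while the right members add up to at least $2r$. Thus $z$ cannot cross the polygon while all the inequalities hold. But along $X=sI+H(s)$, $s\ge0$, it moves from $0$ to infinity. By Lemma 2.2(iii), no memory makes all $N$ solutions stable. Remark 3.1 will show that any $N-1$ of them can be made stable.

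## 3. Selection under Regularity

Example 2.2 used only real values of $s$. We now show that complex values never create a further obstruction. We identify a set $\Sigma\subset\{1,\dots,N\}$ with the corresponding set of solutions. Let

$$\mathcal U_\Sigma=\{X\in R^{n\times n}:d_j(X)>0,\ \forall j\in\Sigma\},$$

$$\mathcal M_\Sigma=\{X\in R^{n\times n}:A_j+P_j^TXP_j\text{ is positive definite},\ \forall j\in\Sigma\}.$$

The set $\mathcal M_\Sigma$ is open and convex, lies in $\mathcal U_\Sigma$, and contains $\Lambda I$ for all large $\Lambda$.

**Definition 3.1.** The set $\Sigma$ is compatible if some path in $\mathcal U_\Sigma$ joins $0$ to $\mathcal M_\Sigma$, or equivalently to $\Lambda I$ for large $\Lambda$.

In particular, all members of a compatible set have index $+1$. Two lemmas prepare the main results. They allow us to move the value of $sI+G(s)$ at one point of the imaginary axis without losing stability.

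Fix $G\in\mathcal R$ and $\omega\ge0$, and write $X_G=i\omega I+G(i\omega)$. Let $\Delta$ be a complex matrix, real if $\omega=0$. For $\epsilon>0$, put $\theta_\epsilon(s)=\epsilon/(s+\epsilon)$ and

$$G_\epsilon(s)=\begin{cases}G(s)+\theta_\epsilon(s)\Delta,&\omega=0,\\G(s)+\theta_\epsilon(s-i\omega)\Delta+\theta_\epsilon(s+i\omega)\bar\Delta,&\omega>0.\end{cases}\tag{5}$$

Then $G_\epsilon\in\mathcal R$. If $\omega=0$, we have $X_{G_\epsilon}=X_G+\Delta$. If $\omega>0$, we have

$$X_{G_\epsilon}=X_G+\Delta+O(\epsilon),\qquad G_\epsilon(0)=G(0)+O(\epsilon).\tag{6}$$

**Lemma 3.1.** Let $\phi(\theta)=d_j(X_G+\theta\Delta)$. For all sufficiently small $\epsilon$, the following hold.

(i) If $G$ stabilizes $x^j$ and $\phi$ has no zero in the complex disk $|\theta|\le1$, then $G_\epsilon$ stabilizes $x^j$.

(ii) If $G$ destabilizes $x^j$, so does $G_\epsilon$.

(iii) If $\phi(1/2)=0$ and $\phi(0)\ne0$, then $G_\epsilon$ destabilizes $x^j$.

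**Proof.** (i) Otherwise, there are $\epsilon_k\to0$ and zeros $s_k$ of $\chi_j^{G_{\epsilon_k}}$ with $\operatorname{Re}s_k\ge0$. On this half-plane $|\theta_\epsilon|\le1$, so the $G_\epsilon$ are uniformly bounded there. Since $-s_k$ is an eigenvalue of $A_j+P_j^TG_{\epsilon_k}(s_k)P_j$, the $s_k$ are bounded, and we may assume that $s_k\to s_0$.

If $s_0\ne\pm i\omega$, the added terms in (5) tend to zero, and $\chi_j^G(s_0)=0$. In the remaining case, we may assume by conjugation that $s_0=i\omega$. Along a subsequence, $\theta_{\epsilon_k}(s_k-i\omega)$ tends to some $\theta$ with $|\theta|\le1$, and then $\phi(\theta)=0$. Both conclusions contradict the hypotheses.

(ii) The functions $\chi_j^{G_\epsilon}$ converge to $\chi_j^G\not\equiv0$, locally uniformly in $\operatorname{Re}s>0$. Apply Hurwitz's theorem.

(iii) Locally uniformly in $\operatorname{Re}\sigma>0$,

$$\chi_j^{G_\epsilon}(i\omega+\epsilon\sigma)\to\phi\big(1/(1+\sigma)\big).$$

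The limit vanishes at $\sigma=1$, but not identically. Apply Hurwitz's theorem again. □

**Lemma 3.2.** Let $G$ stabilize every member of $\Sigma$. Suppose that $X_G$ is joined to a matrix $Y$ by a path on which no $d_j$, $j\in\Sigma$, vanishes. The path must be real if $\omega=0$ and may be complex otherwise. Then there is $G'\in\mathcal R$ that stabilizes every member of $\Sigma$, destabilizes every $x^k$ that $G$ destabilizes, and has the following property. If $\omega=0$, then $G'(0)=Y$. If $\omega>0$, then $X_{G'}$ and $G'(0)$ are as close as desired to $Y$ and $G(0)$, respectively.

**Proof.** By compactness, there is $\rho>0$ such that no $d_j$, $j\in\Sigma$, vanishes at a complex matrix within distance $3\rho$ of the path. Choose points $X_G=Y_0,Y_1,\dots,Y_L=Y$ on the path, with consecutive distances at most $\rho$.

Suppose that the current $G$ satisfies $\|X_G-Y_l\|\le\rho$. Apply (5) with $\Delta=Y_{l+1}-X_G$. For $|\theta|\le1$, the matrix $X_G+\theta\Delta$ is within $3\rho$ of $Y_l$. By Lemma 3.1(i) and (ii), a small $\epsilon$ preserves the required stability and instability. The new value of $X_G$ is $Y_{l+1}$ if $\omega=0$. If $\omega>0$, the errors in (6) can be made as small as desired. After $L$ steps, we obtain $G'$. □

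**Theorem 3.1.** For a finite set $\Sigma$ of nondegenerate solutions, the following are equivalent:

(a) some memory makes every member of $\Sigma$ stable;

(b) $\Sigma$ is compatible;

(c) the transfer matrix of some memory stabilizes every member of $\Sigma$, so that all of them are asymptotically stable.

**Proof.** Under (a), Lemma 2.2(iii) shows that $sI+H(s)$, $s\ge0$, stays in $\mathcal U_\Sigma$. This path starts at $0$ and enters $\mathcal M_\Sigma$, because $H$ is bounded. Thus (b) holds.

Assume (b). A constant $G=\Lambda I\in\mathcal M_\Sigma$ stabilizes every member of $\Sigma$. Apply Lemma 3.2 with $\omega=0$ and $Y=0$. By Lemma 2.2(i), the resulting $G'$ is the transfer matrix of a memory, which proves (c). Finally, (c) implies (a). □

**Remark 3.1.** In Example 2.2, omit the solution $\zeta_k$ and keep $w=0$. Move $z$ along the segment from $0$ to $-2\bar\zeta_k$, and then along the circle $|z|=2$ to $z=2$. Its distance from the other points $-\bar\zeta_j$ is always at least $\sin(2\pi/N)>r$, and the endpoint $2I$ lies in $\mathcal M_\Sigma$. Hence any $N-1$ of the solutions are compatible. Even in the plane, compatibility cannot be checked on subsets of bounded size.

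We next prescribe the unstable solutions as well. A memory *selects* $\Sigma$ if its transfer matrix stabilizes $x^j$ for $j\in\Sigma$ and destabilizes $x^k$ for $k\notin\Sigma$. Call $x^j$ and $x^k$ *twins* if $S_j=S_k$ and their linearized MFFs on this subspace coincide.

**Theorem 3.2.** Among the nondegenerate solutions $x^1,\dots,x^N$, a set $\Sigma$ is selected by some memory if and only if it is compatible, contains every $x^j$ that is a vertex, and contains the twins of its members.

**Proof.** At a vertex $\chi_j^H\equiv1$, and twins have the same function $\chi_j^H$. Together with Theorem 3.1, this proves necessity.

For sufficiency, fix $k\notin\Sigma$. We claim that some complex matrix $Y$ satisfies

$$d_k(Y)=0,\qquad d_j(Y)\ne0,\quad\forall j\in\Sigma.\tag{7}$$

If $S_j\ne\{0\}$, the polynomial $d_j$ is irreducible over $\mathbb C$, since it is the determinant composed with an affine surjection. If the claim fails, the Nullstellensatz therefore gives $d_j=c\,d_k$ for some $j\in\Sigma$ and $c\neq0$. The degrees agree, so $\dim S_j=\dim S_k$. The terms of top degree give

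$$\det(P_j^TXP_j)=c\det(P_k^TXP_k).$$

Taking $X=I$ yields $c=1$. Taking $X=P_jP_j^T$ yields $\det(P_k^TP_j)^2=1$. Hence $S_j=S_k$, and we may take $P_j=P_k$. Now $E=A_j-A_k$ satisfies $\det(E+M)=\det M$ for all $M$. If $E\ne0$, there is a singular $M$ with $E+M$ nonsingular. So $E=0$, and $x^k$ is a twin of $x^j$. This contradiction proves (7).

Start with $G=\Lambda I\in\mathcal M_\Sigma$ and $\omega=1$. Choose $\rho>0$ such that no $d_j$, $j\in\Sigma$, vanishes within distance $3\rho$ of $Y$. The complement of the zero set of a nonzero complex polynomial is path connected. By Lemma 3.2, we can therefore modify $G$ so that $\|X_G-Y\|<\rho$ and $d_k(X_G)\neq0$. Apply (5) with $\Delta=2(Y-X_G)$. Since

$$X_G+\theta\Delta-Y=(2\theta-1)(Y-X_G),$$

Lemma 3.1(i) applies to every $j\in\Sigma$, and Lemma 3.1(iii) applies to $k$.

Repeat this for each $k\notin\Sigma$. Earlier instabilities persist, by Lemma 3.1(ii) and Lemma 3.2. The value $G(0)$ changes as little as we wish, so we can keep it in $\mathcal M_\Sigma$. By compatibility, a last application of Lemma 3.2, with $\omega=0$ and $Y=0$, gives the transfer matrix of a memory that selects $\Sigma$. □

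## 4. Compatibility and the Index

We now compare compatibility with the weaker requirement that each solution have index $+1$. We first give four cases in which they agree. The first is the classical one. The others add a skew-symmetric term, as in Kelvin's gyroscopic stabilization.

**Theorem 4.1.** A finite set $\Sigma$ of nondegenerate solutions of index $+1$ is compatible in each of the following cases:

(i) $\Sigma$ has one member;

(ii) each $A_j$, $j\in\Sigma$, is positive definite or negative definite, as happens when all $\dim S_j\le1$;

(iii) $F(x)=Ax+b$, and $\dim S_j\le2$ for $j\in\Sigma$;

(iv) $F(x)=Ax+b$, where $A$ is symmetric with at most two negative eigenvalues, counted with multiplicity.

**Proof.** Vertices impose no condition and may be ignored. Fix $\Lambda I\in\mathcal M_\Sigma$, with $\Lambda>0$. Note that the skew-symmetric $W$ for which $P_j^TWP_j$ is nonsingular on every even-dimensional $S_j$ are dense among skew-symmetric matrices.

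(i) The set $\mathcal U_\Sigma$ is the preimage of the connected group of matrices of positive determinant under an affine surjection. Hence it is connected.

(ii) A negative-definite $A_j$ of positive determinant has even order. Choose $W$ as above. Follow $X=tW$, $0\le t\le T$, and then $X=TW+\tau I$, $0\le\tau\le\Lambda$. If $A_j$ is positive definite, then $A_j+P_j^TXP_j$ remains so throughout. If $A_j$ is negative definite, this matrix remains negative definite on the first leg. For large $T$, it is nonsingular on the second leg, where $TP_j^TWP_j$ dominates. The path ends in $\mathcal M_\Sigma$.

(iii) Here $d_j(X)=\det(P_j^TZP_j)$, with $Z=A+X$. After a small initial move, $Z=Q+W$, with $Q$ the symmetric part of $A$ and $W$ as above. In orders one and two, the determinant of a matrix is the sum of the determinants of its symmetric and skew-symmetric parts. Thus no $d_j$ decreases along $Z=Q+tW$, $1\le t\le T$. Continue along $Q+TW+\tau I$, $0\le\tau\le\Lambda$. The determinants of order one increase, and those of order two stay positive if $T$ is large.

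(iv) After adding a small positive multiple of $I$, we can write $Z=R-EE^T$, where $R$ is symmetric positive definite and $E$ is $n\times2$. Let $\Omega$ be the rotation of the plane by a right angle, and consider

$$Z=R+E(t\Omega-\mu I)E^T.$$

Let $g_1,g_2\ge0$ be the eigenvalues of $E^TP_j(P_j^TRP_j)^{-1}P_j^TE$. Then

$$\det(P_j^TZP_j)=\det(P_j^TRP_j)\big[(1-\mu g_1)(1-\mu g_2)+t^2g_1g_2\big].$$

The bracket is positive at $(\mu,t)=(1,0)$, so $g_1,g_2$ are both less than $1$ or both greater than $1$. Increase $t$ to $1$, and then decrease $\mu$ to $0$. In the first case, the bracket clearly stays positive. In the second, it does so because $|1-\mu g|<g$ for $g>1$ and $0\le\mu\le1$. The final $Z$ is positive definite. □

For example, $F(x)=-x$ has one solution on each of the $3^n$ faces of $[-1,1]^n$. By case (ii), a single memory makes all the $(3^n+1)/2$ solutions on even-dimensional faces asymptotically stable.

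Example 2.2 shows that case (iii) fails for nonlinear fields. To show that the numerical bounds in (iii) and (iv) are sharp, we need two lemmas.

**Lemma 4.1.** Let points $x^1,\dots,x^N$ and subspaces $S_1,\dots,S_N$ satisfy $F(x^j)\ne0$, $F(x^j)\perp S_j$, and

$$\langle F(x^j),x^k-x^j\rangle>0,\qquad k\ne j.$$

Then there is a polytope $K$ with nonempty interior for which each $x^j$ is a regular solution with minimal face parallel to $S_j$.

**Proof.** For each $j$, and each $c$ in a basis of $S_j^\perp$, impose the two inequalities

$$\langle F(x^j)\pm\eta c,\,x-x^j\rangle\ge0.$$

For small $\eta>0$, they hold strictly at every other $x^k$ and at $x^j+F(x^j)$. Intersect with a cube containing all the $x^j$ in its interior. Then $x^j+tF(x^j)$ is an interior point for small $t>0$. The inward normals of the constraints active at $x^j$ span $S_j^\perp$, and their average is $F(x^j)$. A combination of all the generators of a cone with positive coefficients lies in its relative interior, so $x^j$ is regular. □

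Write $Z(u,v)=u^TZv$. Let $\det Z|_S$ be the determinant of this bilinear form on a subspace $S$, in an orthonormal basis. Its sign may be computed in any basis. Put

$$Q=\operatorname{diag}(1,1,-1,-1,-1),$$

and let $\mathcal S$ be the family of subspaces $S\subset R^5$ with $1\le\dim S\le3$ and $\det Q|_S>0$. We use the Frobenius norm.

**Lemma 4.2.** If $Z$ is real, $\|Z-Q\|<1$, and $\det Z|_S\ge0$ for all $S\in\mathcal S$, then $Z$ is a multiple of $Q$.

**Proof.** Take unit vectors $a\in R^2$ and $b\in R^3$, and put $v_t=(ta,b)$ and $v=v_1$. Let $e=(a',0)$ be a unit vector with $a'\perp a$. The plane $\{(0,b'):b'\perp b\}$ has an orthonormal basis $f,f'$ with $Z(v,f)=0$. The norm bound gives $Z(f,f)<0$.

The line through $v_t$ belongs to $\mathcal S$ for $t>1$. The plane spanned by $v_t$ and $f$ belongs to $\mathcal S$ for $0<t<1$. Letting $t\to1$, we obtain

$$Z(v,v)\ge0,\qquad Z(v,v)Z(f,f)\ge0.$$

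Thus $Z(v,v)=0$ for all unit $a,b$. Comparing $b$ with $-b$ shows that the symmetric part of $Z$ is block diagonal, and then varying $a$ and $b$ shows that it equals $\lambda Q$. Here $\lambda>0$, since $Z(f,f)<0$. Write $Z=\lambda Q+W$, with $W$ skew symmetric. Then $W(v,f)=0$.

Let $u=2e\pm f'$. The vectors $v_t,u,f$ are mutually $Q$-orthogonal, and $Q$ takes the values $t^2-1$, $3$, $-1$ on them. Their span belongs to $\mathcal S$ for $0<t<1$. At $t=1$, the determinant of $Z$ in this basis is $-\lambda W(v,u)^2$. Hence $W(v,u)=0$ for both signs.

We have shown that $W((a,b),(a',b'))=0$ whenever $a'\perp a$ and $b'\perp b$. Comparing $b$ with $-b$ gives

$$W((a,0),(a',b'))=W((0,b),(a',b'))=0.$$

Since $a$ and $b$ are arbitrary, $W=0$. □

**Theorem 4.2.** Let $F$ be the gradient of $\frac12Q(\xi,\xi)+h$, where $(\xi,h)\in R^5\times R$. There are a polytope $K\subset R^6$ and finitely many nondegenerate solutions of $VI(F,K)$, all of index $+1$ and with minimal faces of dimension at most three, such that no memory makes all of them stable.

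**Proof.** The compact set

$$\Gamma=\{Z:\|Z\|=\|Q\|,\ \|Z-Q\|=1/2\}$$

contains no multiple of $Q$. By Lemma 4.2, it is covered by the open sets $\{Z:\det Z|_S<0\}$, $S\in\mathcal S$. Choose a finite subcover, given by $S_1,\dots,S_N$.

No path on which all $\det Z|_{S_j}$ are positive joins $Q$ to a positive-definite matrix. Indeed, such a path avoids $0$ and can be rescaled to have constant norm $\|Q\|$. Its endpoint is then at distance greater than $1$ from $Q$, so it meets $\Gamma$, which is impossible.

It remains to realize the $S_j$ by faces. The form $Q$ is nondegenerate on $S_j$ and has zero or two negative directions there. Hence the $Q$-orthogonal complement of $S_j$ contains a vector $\xi_j$ with $Q(\xi_j,\xi_j)<0$. Multiplying these vectors successively by large constants, we arrange that $Q$ is negative on all differences $\xi_k-\xi_j$, $k\ne j$. Put $x^j=(\xi_j,-\frac12Q(\xi_j,\xi_j))$. Then $F(x^j)=(Q\xi_j,1)$ is orthogonal to $S_j\times\{0\}$, and

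$$\langle F(x^j),x^k-x^j\rangle=-\tfrac12Q(\xi_k-\xi_j,\xi_k-\xi_j)>0.$$

Lemma 4.1 supplies $K$. We have $d_j(X)=\det(Q+X')|_{S_j}$, where $X'$ is the leading $5\times5$ block of $X$. Thus the solutions have index $+1$ but are not compatible, and Theorem 3.1 applies. □

Our last theorem measures how much harder compatibility is than the index condition. We use two known results.

(C) One can decide in polynomial space whether two rational points lie in the same connected component of a real algebraic set given by quadratic equations with rational coefficients (Refs. 15 and 16).

(G) Given a conjunction of clauses with at most three literals each, and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time (Ref. 17).

**Theorem 4.3.** The following problem is PSPACE-complete: given a polytope by rational inequalities, a polynomial field with rational coefficients and exponents in unary, and a list of rational nondegenerate solutions, decide whether some memory makes all the listed solutions stable. It remains PSPACE-complete when they all have index $+1$ and two-dimensional minimal faces.

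**Proof.** Compute rational basis matrices $V_j$ of the $S_j$. The quadratic equations

$$Y_jV_j^T(\nabla F(x^j)+X)V_j=I,\qquad j=1,\dots,N,$$

in the unknowns $X,Y_1,\dots,Y_N$, define a set homeomorphic to $\{X:d_j(X)\ne0,\ \forall j\}$. Apply (C) to the points with $X=0$ and $X=\Lambda I$, where the integer $\Lambda$ exceeds all $\|\nabla F(x^j)\|$. By Theorem 3.1, the problem is in PSPACE.

For hardness, take an instance of (G) with variables $1,\dots,m$. We may assume that no clause mentions a variable twice and, after renaming literals, that all variables are true in the final assignment. We work with real linear maps $X$ of $\mathbb C^{m+1}=R^{2m+2}$. The coordinates are numbered $0,\dots,m$, and coordinate $0$ is called the key.

*Step 1. Fences.* Let $P:\mathbb C\to\mathbb C^{m+1}$ be a real linear isometry. Associate with $X$ the numbers

$$p=(1+i)\,z(P^TXP),\qquad q=(1+i)\,w(P^TXP).$$

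We write $p=\alpha+i\beta$ and regard it as the point $(\alpha,\beta)$. A fence for $P$ is a finite union of unit segments of the integer grid. At each lattice point $g=(g_1,g_2)$ of the fence, we impose

$$|p-g|>\big|q-\tfrac12(-1)^{g_1+g_2}\big|.\tag{8}$$

By (3), this is the inequality $\det(P^TXP-M_g)>0$ for a rational matrix $M_g$. As in Example 2.2, adding the inequalities at the two ends of a unit segment shows that (8) keeps $p$ off the fence. Conversely, (8) holds if $q=0$ and $p$ is at distance at least $1$ from the fence.

*Step 2. Rooms.* Let $p_a=(\alpha_a,\beta_a)$ be the point associated with the inclusion of coordinate $a$. Give the key the room $(-3,1)\times(-1,1)$. Give each variable the room

$$\big[(-3,13)\times(-1,1)\big]\cup\big[(-1,1)\times(-1,13)\big].$$

In each case, the fence is the boundary of the room except for the door $\{-3\}\times(-1,1)$.

*Step 3. Tests.* A test consists of the key, some literals, and a threshold $c$. Each clause gives a test with its own literals and $c=1$. Each variable $a$ gives a test, called its guard, with the single positive literal $a$ and $c=-1$.

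Suppose that a test involves $\nu\le4$ coordinates. For each of the $2^\nu$ choices of signs, let $P\zeta$ have the entries $\pm\zeta/\sqrt\nu$ at the key and at the positive literals, $\pm\bar\zeta/\sqrt\nu$ at the negative literals, and $0$ elsewhere. We call the associated points test points. Each has the region $\{\alpha>c,\ \beta>-1\}$. Its fence is the part of the boundary of this region where $\alpha,\beta\le250$.

Averaging over the signs cancels the off-diagonal blocks of $X$, and conjugating $z$ interchanges $\alpha$ and $\beta$. Hence

$$\text{mean of the }2^\nu\text{ test points}=\frac1\nu\sum_ap_a',\tag{9}$$

where the sum is over the coordinates of the test, $p_a'=(\beta_a,\alpha_a)$ for a negative literal, and $p_a'=p_a$ otherwise. If $X$ is a complex diagonal matrix, every test point equals this mean, and all the numbers $q$ vanish.

*Step 4. The variational inequality.* Let $X_0$ be the complex diagonal matrix with $p_0=(0,0)$, and with $p_a=(12,0)$ or $(0,12)$ according as variable $a$ is initially true or false. All points are then at distance at least $1$ from their fences.

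Number the inequalities (8) by $j=1,\dots,N$, and write them as $\det(P_j^TXP_j-M_j)>0$. Put $A_j=P_j^TX_0P_j-M_j$, so that $\det A_j>0$. The matrices $P_jA_jP_j^T$ are rational. Let $L(t)$ be the Lagrange polynomial with $L(j)=P_jA_jP_j^T$. On $R^{2m+2}\times R^2$, define

$$F(\xi,t,h)=(L(t)\xi,-t,1),\qquad x^j=(0,j,j^2/2).$$

Then $\langle F(x^j),x^k-x^j\rangle=(k-j)^2/2$. Lemma 4.1, with $S_j$ the range of $P_j$, gives a polytope on which $x^j$ is regular and has the matrix $A_j$. The data, including $\eta$, can be chosen rational and computed in polynomial time.

The last two coordinates do not enter (2). After translation by $X_0$, compatibility therefore means that some path satisfying all the inequalities (8) joins $X_0$ to $\Lambda I$ for large $\Lambda$.

*Step 5. A sequence of assignments gives a path.* We use complex diagonal matrices. To change a variable, move its point between $(12,0)$ and $(0,12)$ along the axes, through the origin. Both assignments satisfy the formula, so every clause has a true literal on another variable. Thus clause tests have $\alpha\ge3$, guards have $\alpha\ge0$, and all tests have $\beta\ge0$.

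When all variables are true, move the key along straight segments to $(-4,0)$, $(-4,\Lambda)$, and $(\Lambda,\Lambda)$, where $\Lambda\ge20$. All tests have $\alpha\ge2$ and $\beta\ge0$ during this move. Then move each variable to the same three points in turn. Both coordinates of every test point now remain at least $(20-12)/4=2$. At all times, every point is at distance at least $1$ from its fence. The path ends at $\Lambda I$.

*Step 6. A path gives a sequence of assignments.* Take any path satisfying (8) from $X_0$ to $\Lambda I$. Let $t^*$ be the first time at which some point leaves its open room or region. Such a time exists because the key ends outside its room.

On $[0,t^*]$, the coordinates of the mean (9) are at most $13$, and those of each test point are at least $-1$. So the coordinates of a test point are at most $16\cdot13+15<250$. If it were on the boundary of its region, it would be on its fence. Consequently, all test points lie in their open regions throughout $[0,t^*]$, and so do their means.

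The guards now give $\alpha_a+\alpha_0>-2$ for $a\ge1$. Since $\alpha_0\le1$, no variable is at its door at time $t^*$. Hence the key is at its door, $\alpha_0=-3$, and $\alpha_a>1$ for every $a\ge1$.

At each time in $[0,t^*]$, declare variable $a$ true if $\alpha_a>1$, false if $\beta_a>1$, and unassigned otherwise. The shape of its room prevents it from being both true and false. By (9) and $\alpha_0\le1$, every clause contains a true literal. All completions of this partial assignment therefore satisfy the formula, and they lie in one component of the graph of satisfying assignments. At nearby times, the partial assignment extends the given one. The component is thus locally constant in time, and hence constant. It contains the initial assignment at time $0$ and the final assignment at time $t^*$. □

**Corollary 4.1.** Given finitely many strictly proper transfer matrices with rational coefficients, it is PSPACE-hard to decide whether one proper real rational controller, of any order, internally stabilizes all of them.

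**Proof.** With the matrices of Step 4, take the plants

$$T_0=0,\qquad T_j(s)=\frac{s}{s+1}\,P_j(sI+A_j)^{-1}P_j^T.$$

A controller $R$ stabilizes $T_0$ exactly when $R\in\mathcal R$. As $R$ ranges over $\mathcal R$, the matrix $H=sR/(s+1)$ ranges over all members of $\mathcal R$ that vanish at $0$. Since $A_j$ is nonsingular, the factor $s/(s+1)$ cancels no pole. Hence such an $R$ stabilizes $T_j$ under negative feedback exactly when

$$\det(sI+A_j)\det(I+T_j(s)R(s))=\chi_j^H(s)$$

has no zero in $\operatorname{Re}s\ge0$. The result follows from Theorem 3.1 and the reduction above. □

## 5. Summary and Conclusions

We have determined how far the stability test of Ref. 2 depends on linear memory that the static model cannot detect. Among finitely many nondegenerate solutions, vertices are always stable and solutions of index $-1$ never are. Any one solution of index $+1$ can be made stable, but several may exclude one another. Theorems 3.1 and 3.2 describe the possible selections exactly. Theorems 4.2 and 4.3 show that the additional obstruction already occurs in quadratic programming and that, for polynomial fields, it is PSPACE-complete to detect.

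The results are local. The memories that we construct use widely separated time scales, and we give no bounds on convergence rates or basins of attraction. They also couple all coordinates, so for memories confined to individual agents we obtain only the necessity of compatibility. It remains open whether the index condition suffices for affine fields on boxes, and what replaces compatibility at solutions that are not regular.

## References

1. DUPUIS, P., and NAGURNEY, A., *Dynamical Systems and Variational Inequalities*, Annals of Operations Research, Vol. 44, pp. 9–42, 1993.
2. ZHANG, D., and NAGURNEY, A., *On the Stability of Projected Dynamical Systems*, Journal of Optimization Theory and Applications, Vol. 85, pp. 97–124, 1995.
3. HASSOUNEH, M. A., LEE, H. C., and ABED, E. H., *Washout Filters in Feedback Control: Benefits, Limitations and Extensions*, Proceedings of the American Control Conference, pp. 3950–3955, 2004.
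4. SHAMMA, J. S., and ARSLAN, G., *Dynamic Fictitious Play, Dynamic Gradient Play, and Distributed Convergence to Nash Equilibria*, IEEE Transactions on Automatic Control, Vol. 50, pp. 312–327, 2005.
5. YOULA, D. C., BONGIORNO, J. J., and LU, C. N., *Single-Loop Feedback Stabilization of Linear Multivariable Dynamical Plants*, Automatica, Vol. 10, pp. 159–173, 1974.
6. DEMICHELIS, S., and RITZBERGER, K., *From Evolutionary to Strategic Stability*, Journal of Economic Theory, Vol. 113, pp. 51–75, 2003.
7. TOONSI, S. A., and SHAMMA, J. S., *Higher-Order Uncoupled Dynamics Do Not Lead to Nash Equilibrium — Except When They Do*, arXiv:2304.04282, 2023.
8. TOONSI, S. A., and SHAMMA, J. S., *Higher-Order Uncoupled Learning Dynamics and Nash Equilibrium*, arXiv:2506.10874, 2025.
9. BLONDEL, V., GEVERS, M., MORTINI, R., and RUPP, R., *Simultaneous Stabilization of Three or More Plants: Conditions on the Positive Real Axis Do Not Suffice*, SIAM Journal on Control and Optimization, Vol. 32, pp. 572–590, 1994.
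10. GÜNDEŞ, A. N., *Simultaneous Stabilization of MIMO Systems with Integral Action Controllers*, Automatica, Vol. 44, pp. 1156–1160, 2008.
11. ZENG, X., OZAY, N., and SZNAIER, M., *Benefits of Linear Dynamic State Feedback in Co-stabilization*, arXiv:2609.23692, 2026.
12. BLONDEL, V., and TSITSIKLIS, J. N., *NP-Hardness of Some Linear Control Design Problems*, SIAM Journal on Control and Optimization, Vol. 35, pp. 2118–2127, 1997.
13. FISHER, M. E., and FULLER, A. T., *On the Stabilization of Matrices and the Convergence of Linear Iterative Processes*, Proceedings of the Cambridge Philosophical Society, Vol. 54, pp. 417–425, 1958.
14. REIF, J. H., *Complexity of the Mover's Problem and Generalizations*, Proceedings of the 20th Symposium on Foundations of Computer Science, pp. 421–427, 1979.
15. CANNY, J., *Some Algebraic and Geometric Computations in PSPACE*, Proceedings of the 20th ACM Symposium on Theory of Computing, pp. 460–467, 1988.
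16. CANNY, J., *Computing Roadmaps of General Semi-Algebraic Sets*, Computer Journal, Vol. 36, pp. 504–514, 1993.
17. GOPALAN, P., KOLAITIS, P. G., MANEVA, E., and PAPADIMITRIOU, C. H., *The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies*, SIAM Journal on Computing, Vol. 38, pp. 2330–2355, 2009.
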